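# Discovering Decision Trees over Regular Patterns in Almost Linear Time from Sequences of Varying Length

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents an algorithm that learns decision trees over regular patterns without enumerating all combinations of motifs. The examples are sequences of length at most $n$ from an unknown mixing hidden Markov source, and their lengths may have any nonincreasing distribution. For every fixed $d$ and $k$, the algorithm learns trees of depth $d$ over $k$-variable regular patterns from $\tilde O(1/\varepsilon)$ examples in time $\tilde O(n/\varepsilon)$. In earlier bounds the exponent grows with both $d$ and $k$. The labels may be arbitrary, and the output is a decision tree over regular patterns with error $O(\mathrm{opt})+\varepsilon$. For Markov sources and correct labels, the time remains almost linear in $n$ when the lengths vary by only a fixed percentage. We also show that the problem becomes as hard as learning juntas if the length is fixed, or if the bound on the number of variables or on the size of the tree is removed.

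## 1 Introduction

A decision tree over regular patterns can be discovered from random sequences in little more time than it takes to read them, provided that the sequences differ in length. This holds for every tree of fixed depth whose patterns have a fixed number of variables. Its motifs may have any lengths and may overlap in any way.

These trees were introduced by Arikawa *et al.* [1992], who used them to identify transmembrane domains. They proved polynomial-time learnability for depth $d$ and $k$ variables by an enumeration whose exponent is of order $k2^d$. Their experiments relied instead on fast greedy algorithms, for which they had no guarantee. Their work thus left open whether one algorithm can be both fast and provably successful.

The method of [Ehrenfeucht and Haussler 1989] lowers the exponent to $O(kd)$. For Boolean trees under arbitrary distributions, there is cryptographic evidence that this method is nearly optimal [Vardi 2026]. Bannai *et al.* [2004] find the best Boolean combination of $m$ substring patterns in time $O(N^m)$ on data of size $N$. Results for random strings [Case *et al.* 2006, Angluin *et al.* 2013, Chen 2014] allow many variables, but concern special patterns rather than trees. We know of no earlier bound for the whole class, even with independent uniform letters, whose exponent is independent of $d$ and $k$.

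The difficulty is that a motif may be uncorrelated with the class, as in the exclusive or of two motifs that each occur half of the time. For independent Boolean attributes, Arpe and Mossel [2008] removed this difficulty by using examples with several biases, and Kalai *et al.* [2009] did so by perturbing the distribution. The former idea is the closest to ours, since the length of a sequence acts as a bias. However, occurrences of motifs are dependent, their order matters, and their rates range over many scales, so the Fourier methods of those papers do not apply directly.

Our algorithm replaces each motif not yet found by a spacer. If short and long spacers lead an example to the same wrong leaf, then some unknown motif has come surprisingly early or surprisingly late. Few words can behave in this way on many examples, so the motif lies in a short list. The main step is to show that such examples are plentiful whenever the current hypothesis is poor. We produce them by deleting random parts of misclassified sequences.

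Section 3 gives the algorithm and Section 4 proves the main theorem. Section 5 treats lengths confined to $[(1-c)n,n]$. Section 6 shows what happens when the assumptions are dropped.

## 2 Decision Trees and Random Sequences

Let $\Sigma$ be an alphabet with at least two letters. A *$k$-variable regular pattern* is an expression $w_0x_1w_1\cdots x_mw_m$ with $m\le k$, distinct variables $x_i$, and $w_i\in\Sigma^*$. A string *matches* it if the string is obtained by substituting possibly empty strings for the variables.

We write a string $w$ with end markers, as ${\vdash}w{\dashv}$. The *motifs* of a pattern are its nonempty words $w_i$, with $\vdash$ attached to $w_0$ and $\dashv$ to $w_m$. A string matches exactly when the motifs have disjoint occurrences in the given order. This is tested by *greedy matching*, which takes for each motif the earliest occurrence after the preceding one.

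A *decision tree over regular patterns* has a pattern at each internal node and a class 0 or 1 at each leaf. A string goes right when it matches and left otherwise. We write $T(w)$ for the class that a tree $T$ gives to $w$.

A *source* is a hidden Markov model with any finite number of states and any initial distribution. Let $P_z(u)$ be the probability that it next emits the word $u$ from state $z$. The source is *$\gamma$-mixing* if the following hold.

1. $P_z(\sigma)\ge\gamma$ for all states $z$ and letters $\sigma$.
2. $P_z(u)\ge\gamma P_{z'}(u)$ for all states $z,z'$ and words $u$.
3. There are a word $u_0$ and a state $z_0$ such that, from every state, the source emits $u_0$ and arrives at $z_0$ with probability at least $\gamma$.

These conditions cover independent letters, Markov chains of fixed order and hidden Markov models, whenever all their probabilities are positive. Put $P(u)=P_{z_0}(u)$. Given any past, the probability that $u$ comes next lies between $\gamma P(u)$ and $P(u)/\gamma$, and is at most $(1-\gamma)^{|u|}$.

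A distribution $\lambda$ on $\{0,\dots,n\}$ is *$\kappa$-decreasing* if $\lambda(m)\le\kappa\lambda(m')$ whenever $m'\le m$. Uniform and truncated geometric distributions have $\kappa=1$.

An *example* is obtained by drawing $m$ from $\lambda$, taking the first $m$ letters $w$ of an independent run of the source, and attaching a label. The label may be any random function of $w$. We write $\mathrm{err}(H)$ for the probability that $H(w)$ differs from the label. We write $\mathrm{opt}$ for the least error of a tree of depth at most $d$ over $k$-variable regular patterns.

## 3 Constructing Decision Trees from Conflicts

The algorithm is given $d,k,\gamma,\kappa,n,\varepsilon,\delta$. It knows neither the source nor $\lambda$. We regard $d,k,\gamma$ as fixed, and put
$$s=2^d,\qquad r=2^d(k+1),\qquad t=d(k+1).$$
These bound the number of leaves, the number of motifs, and the number of motifs on a path. Let $Y$ be the least power of two with $Y\ge 2^{13}r/\gamma^3$, and put
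$$Z=8Y^2,\qquad \ell=\max\{\ell_0,\lceil\ln(\kappa n/\varepsilon\delta)\rceil\},\qquad L=\ell^2 .$$
Let $W_0$ be the least power of two with $W_0\ge\ell^{c_0}$, and let $R=W_0^2$. Here $c_0=c_0(\gamma)$ and $\ell_0=\ell_0(d,k,\gamma)$ are sufficiently large constants. From now on, possible motifs are nonempty words of at most $L$ symbols, with or without markers.

**Waiting times.** Draw $\lceil\ell^8/\varepsilon\rceil$ examples and keep the $\ell^7$ longest, breaking ties by order of arrival. Let $n'$ be the least length among them. Their prefixes of length $n'$ form the *control set*. Let $\mathrm{cnt}(\beta)$ be the number of occurrences of $\beta$ in this set, taken to be 0 if $\beta$ has a marker. Define $W(\beta)$ as the least power of two with
$$W(\beta)\ge\max\Bigl\{W_0,\ \frac{\ell^7n'}{\mathrm{cnt}(\beta)+\ell^6}\Bigr\}.$$
The function $W$ has $O(\ell)$ possible values.

**Partial trees.** A *partial tree* $K$ has depth at most $d$, classes at its leaves, and a list of at most $k+1$ *slots* at each internal node. A slot is either *filled* with a motif, or is *open* and carries one of the possible values $W$. A motif with a marker is placed only where a pattern allows it.

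Fix a letter $a$. For a power of two $y\ge 1/Y$, let $K^y$ be obtained by replacing each open slot of value $W$ by a *spacer*, which consists of $yW$ successive motifs $a$. Then $K^y$ is a decision tree over regular patterns. Let $\mathrm{leaf}(y,w)$ be the leaf that $w$ reaches in it.

Increasing $y$ can only destroy matches, so it moves this leaf weakly to the left. Hence there is a least $i\in\{0,\dots,s-1\}$ with
$$\mathrm{leaf}(Z^i,w)=\mathrm{leaf}(Z^{i+1},w).$$
We call $i$ the *index* of $w$, and define $H_K(w)$ as the class of this leaf. The hypothesis $H_K$ is computed by a decision tree over regular patterns of depth at most $d(s+1)$.

**Conflicts and signals.** A string $w$ is *decided* if $|w|\le n'$ and $\mathrm{leaf}(1/Y,w)=\mathrm{leaf}(Y,w)$. An example is a *conflict* if its string is decided and its label differs from the class of that leaf.

Consider an open slot of value $W$, and run greedy matching for its pattern.

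- In $K^{1/Y}$, the part of the string consumed by the spacer is the *short window*. It begins just after the preceding slot ends, or at $\vdash$ for the first slot. It extends through $\dashv$ if the spacer is not completed, and is empty if the slot is not reached. It contains at most $W/Y$ letters $a$.
- In $K^Y$, the part consumed by the spacer is the *long window*. It exists only if the spacer is completed, and then contains $YW$ letters $a$.

The string *signals* $\beta$ at this slot if $\beta$ occurs in the short window (a *positive* signal), or if the long window exists and does not contain $\beta$ (a *negative* signal).

A word $\beta$ with $W(\beta)=W$ is a *candidate* for the slot in a sample $S$ if at least a fraction $1/(4r)$ of the conflicts in $S$ signal it. If $S$ has no conflicts, there are no candidates.

```
procedure GROW( K : partial tree );
 begin
   add H_K to List;
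   for each open slot j of K do
     if j has fewer than R candidates in S then
       for each candidate β do GROW( K with β in slot j )
 end

function DISCOVER : tree;
 begin
   compute n' and the function W;
   S ← ⌈κℓ⁴/ε⌉ new examples;   List ← ∅;
   for each partial tree K with all slots open do GROW(K);
   return( a tree in List with fewest mistakes
           on ⌈ℓ⁴/ε⌉ new examples )
 end
```

Algorithm 1

## 4 Learnability in Almost Linear Time

Put $\Gamma=2sZ^{s(4t+1)}$, which depends only on $d,k,\gamma$.

**Theorem 1** Fix $d,k,\gamma$. For every $\gamma$-mixing source, every $\kappa$-decreasing length distribution and arbitrary labels, Algorithm 1 uses $O(\kappa\ell^8/\varepsilon)$ examples and time $(\kappa n/\varepsilon)\,\ell^{O(1)}$. With probability at least $1-\delta$, it returns a decision tree $H$ over regular patterns, of depth at most $d(2^d+1)$, such that
$$\mathrm{err}(H)\le 16\kappa\Gamma\cdot\mathrm{opt}+\varepsilon .$$

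We call a quantity *negligible* if it is at most $e^{-\Omega(\ell^2)}$. A sum of $e^{O(\ell)}$ negligible quantities is negligible. In particular, we may take unions over all positions or factors of a string. We use the following form of the Chernoff bound.

**Theorem 2** [Freedman 1973] Let $X_1,\dots,X_m$ be adapted random variables in $[0,b]$. Let $X$ be their sum, and let $M$ be the sum of their conditional expectations given the past. For $\mu>0$, each of the events $\{X\ge2\mu,\ M\le\mu\}$ and $\{X\le\mu/2,\ M\ge\mu\}$ has probability at most $e^{-\mu/(8b)}$.

**Lemma 1** Except with negligible probability, $\Pr(|w|>n')\le\varepsilon/8$ and the following hold for all $\beta$.

- (W1) If $\beta$ has no marker and $W(\beta)>W_0$, then $P(\beta)\le 8/(\gamma W(\beta))$.
- (W2) If $W(\beta)\le n'$, then $\mathrm{cnt}(\beta)>0$ and $P(\beta)\ge\gamma/(8W(\beta))$.

*Proof.* Let $m$ be largest with $\Pr(|w|\ge m)\ge\varepsilon/8$. The expected number of drawn strings of length at least $m$ is at least $\ell^8/8$. So $n'\ge m$ except with negligible probability, which gives the first claim.

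If $n'<2L$, both (W1) and (W2) are vacuous. Otherwise put $x=\ell^7n'P(\beta)$ for a word without markers. Divide its possible starting positions into classes modulo $L$, and apply Theorem 2 to each class with additive slack $\ell^4$. Except with probability $e^{-\Omega(\ell^4)}$,
$$\gamma x/4-\ell^6\le \mathrm{cnt}(\beta)\le 2x/\gamma+\ell^6 .$$
This allows a union over all $e^{O(\ell^2)}$ words.

If $W(\beta)>W_0$, then $\mathrm{cnt}(\beta)+\ell^6\le2\ell^7n'/W(\beta)$, which gives (W1). If $W(\beta)\le n'$, then $\mathrm{cnt}(\beta)+\ell^6\ge\ell^7n'/W(\beta)\ge\ell^7$. Hence $\mathrm{cnt}(\beta)>0$ and $2x/\gamma\ge\ell^7n'/(2W(\beta))$, which gives (W2). □

We fix $n'$ and $W$ with these properties. Take a tree of error $\mathrm{opt}$, and shorten each motif longer than $L$ to its first $L$ symbols. Call the result $T$. The two trees differ only on strings containing one of the shortened motifs. Hence $\eta=\mathrm{err}(T)$ exceeds $\mathrm{opt}$ by at most a negligible amount.

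A *partial form* of $T$ is obtained by opening some of its slots, where the slot of $\alpha$ receives the value $W(\alpha)$. For a partial form, a *true conflict* is a decided string $w$ for which $T(w)$ differs from the class of $\mathrm{leaf}(Y,w)$.

**Lemma 2** Every true conflict signals, at some open slot, the motif of $T$ belonging to that slot.

*Proof.* The path of $w$ in $T$ leaves its common path in $K^{1/Y}$ and $K^Y$ at some node. Let $\pi$, $\pi^{1/Y}$, $\pi^Y$ be the three patterns at this node.

Suppose that $w$ matches $\pi$ but not $\pi^{1/Y}$. Let $e_j$ be the end of the $j$th motif in a matching of $\pi$. Let $g_j$ be the end of the $j$th slot in greedy matching of $\pi^{1/Y}$, with $g_j=\infty$ if the slot is not completed. Put $e_0=g_0=0$, and take the least $j$ with $e_j<g_j$. The $j$th motif has an occurrence after $g_{j-1}$ that ends before $g_j$. By greediness its slot is open, and it occurs in the short window.

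Otherwise $w$ matches $\pi^Y$ but not $\pi$. If the motif of every open slot occurred in its long window, we would obtain a matching of $\pi$. So one of them has a negative signal. □

We next show that true conflicts are plentiful. The motifs of $T$ have at most $rL$ factors of any given length. Thus some word of length at most $\log_2(rL)+1$ is a factor of none of them. Append $u_0$ to it, and call the result the *fence* $\varphi$. No motif of $T$ contains $\varphi$.

We use the standard renewal decomposition. Cut a run of the source whenever the letters since the last cut end in $\varphi$ and the state is $z_0$. A finite string is thereby divided into *pieces*: a head, some complete *blocks*, and a possibly empty tail. A string without a cut is a single piece. The cuts are used only in the analysis.

The blocks of an infinite run are independent of the head and of each other, with a common distribution $Q$. From every state, the source emits $\varphi$ and arrives at $z_0$ with probability at least $\gamma^2\ell^{-3\log_2(1/\gamma)}$. For large $c_0$, a piece longer than $\Lambda=\ell^{c_0/5}$ therefore occurs with negligible probability.

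For a string $w$ with its cuts, let $\nu(w)$ be its probability given its length. Its probability as an example is $\lambda(|w|)\nu(w)$. If its blocks are $b_1,\dots,b_J$, then
$$\nu(w)=\Pr(\text{head})\,Q(b_1)\cdots Q(b_J)\,Q(\text{the tail is a proper prefix of a block}).$$

*Thinning at rate $\rho$* keeps the head and the tail, and keeps each block independently with probability $\rho$. Since $\sum_{J\ge J'}\binom{J}{J'}\rho^{J'}(1-\rho)^{J-J'}=1/\rho$, every $w'$ satisfies
$$\sum_w\nu(w)\Pr(w\text{ is thinned to }w')\le\nu(w')/\rho.\tag{1}$$

**Lemma 3** Let $K$ be a partial form of $T$. Let $E$ be the set of strings $w$ with $|w|\le n'$, with no piece longer than $\Lambda$, and with $H_K(w)\ne T(w)$. If $w\in E$ has index $i$, then thinning at rate $\rho=2Y/Z^{i+1}$ yields a true conflict with probability at least $\rho^{4t}/2$. Consequently, true conflicts have probability at least $\Pr(E)/(\kappa\Gamma)$.

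*Proof.* Let $w'$ be the thinned string. Every piece other than the head is preceded by $\varphi$ in both $w$ and $w'$. Since no motif contains $\varphi$, a motif ends at a retained symbol in $w'$ exactly when it ends at that symbol in $w$. Distances between retained symbols are at least as large in $w$ as in $w'$. Hence every matching in $w'$ *lifts* to a matching in $w$ with the same end symbols. Note also that an occurrence of a motif meets at most two pieces.

Fix a matching for each pattern that $w$ matches on its path in $T$. Do the same for its path in $K^{Z^{i+1}}$. *Protect* all blocks that meet the chosen occurrences, not counting the letters of spacers. At most $4t$ blocks are protected. We condition on keeping them all, an event of probability at least $\rho^{4t}$.

Except with negligible probability, the following hold for every value $W$ of an open slot and every factor of $w$.

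- (A) If the factor has at least $Z^{i+1}W$ letters $a$, at least $YW$ of them are retained.
- (B) If it has fewer than $Z^iW$ letters $a$, fewer than $W/Y$ of them are retained.

Indeed, the pieces contribute independently, each at most $\Lambda$. In (A) the mean is at least $2YW$. In (B) the unprotected blocks contribute a mean of at most $\rho Z^iW=W/(4Y)$, and the other pieces contribute at most $(4t+2)\Lambda\le W/(2Y)$. Both claims follow from Theorem 2, since $W\ge\Lambda^5$.

On the path of $w$ in $T$, protection preserves every match and lifting excludes new matches. Thus $T(w')=T(w)$.

Now consider the common path of $w$ in $K^{Z^i}$ and $K^{Z^{i+1}}$. Where it goes right, $w'$ matches the pattern of $K^Y$ by protection and (A), and hence also that of $K^{1/Y}$. Where it goes left, $w'$ does not match the pattern of $K^{1/Y}$. For such a matching would lift to $w$, and by (B) each lifted spacer would span at least $Z^iW$ letters $a$. This would give a match of $w$ in $K^{Z^i}$.

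So $w'$ follows this path in both $K^{1/Y}$ and $K^Y$. It is decided, and its leaf has class $H_K(w)\ne T(w')$. This proves the first assertion.

For the second, choose an index carrying at least $\Pr(E)/s$. Thinning does not increase length, so $\lambda(|w|)\le\kappa\lambda(|w'|)$. By (1), true conflicts have probability at least $\rho^{4t+1}\Pr(E)/(2s\kappa)$. Finally, $\rho\ge Z^{-s}$. □

The next lemma shows that few words can be signalled often.

**Lemma 4** Fix an open slot of value $W$ and a set $B$ of $R$ words $\beta$ with $W(\beta)=W$. For each length at most $n'$, a random string signals $R/(16r)$ or more words of $B$ with negligible probability.

*Proof.* We show that fewer than $R/(32r)$ words have signals of each kind.

*Positive signals.* Except with negligible probability, the letter $a$ makes up at least a fraction $\gamma/2$ of every factor of length at least $\ell^2$. Then the short window has at most $u=2W/(\gamma Y)$ letters. If $W=W_0$, it contains at most $L(u+2)<R/(32r)$ words.

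Let $W>W_0$ and fix a position. We count the occurrences of words of $B$ without markers that start in the next $u$ positions. Divide these positions into classes modulo $L$. Each class has at most $2u/L$ terms. By (W1), each term lies in $[0,L]$ and has conditional mean at most $8R/(\gamma^2W)$. The conditional means in a class sum to at most
$$\frac{32R}{\gamma^3YL}\le\frac{R}{256rL}.$$
By Theorem 2 the total count is below $R/(128r)$, except with negligible probability. A union over positions covers the actual window, which also contains at most $2L$ words with markers.

*Negative signals.* A long window can exist only if $YW\le n'$. Then (W2) applies to all of $B$. Since $\sum_\beta P(\beta)\le L$, we have $R\le8LW/\gamma$. Hence $W>W_0$, and (W1) gives $LP(\beta)\le1$ on $B$.

Given any past, let $N$ count the occurrences of $\beta\in B$ starting in the next $L$ positions. Then $\mathbb EN\ge\gamma LP(\beta)$. Given one occurrence, another one $h$ positions later has probability at most $(1-\gamma)^h$ if $h<|\beta|$, and at most $P(\beta)/\gamma$ otherwise. Thus $\mathbb EN^2\le(5/\gamma)\mathbb EN$, and
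$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{\gamma^3L}{40W}.$$

Fix a position, and take at least $YW/(3L)$ consecutive chunks of length $2L$ within the next $YW$ letters. Let $X_j$ count the words of $B$ that occur in chunk $j$ and in no earlier chunk. Then $X_j\le2L^2$ and $\sum X_j\le R$. If at least $R/(32r)$ words occur in no chunk, the conditional means sum to at least
$$\frac{YW}{3L}\cdot\frac{R}{32r}\cdot\frac{\gamma^3L}{40W}\ge2R.$$
By Theorem 2 this has negligible probability. A long window has at least $YW$ letters, so a union over positions completes the proof. □

*Proof of Theorem 1.*

Let $K$ be a partial form of $T$ with
$$\Pr(H_K\ne T)>3\kappa\Gamma\eta+\varepsilon/5.\tag{2}$$
By Lemmas 1 and 3, true conflicts have probability $q\ge3\eta+\varepsilon/(20\kappa\Gamma)$. The events of being a conflict and of being a true conflict differ with probability at most $\eta$. So conflicts have probability $\Omega(\varepsilon/\kappa)$, and a fraction at least $(q-\eta)/(q+\eta)\ge1/2$ of them are true conflicts. By Lemma 2, the correct motif of some open slot is signalled by a fraction at least $1/(2r)$ of all conflicts.

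Except with negligible probability, $S$ contains $\Omega(\ell^4)$ conflicts. By Hoeffding's inequality, these give the signal frequencies of all $e^{O(\ell^2)}$ words to within $1/(8r)$. The correct motif is therefore a candidate, and every candidate has actual frequency at least $1/(8r)$.

Suppose that $R$ words with the value of a slot had actual frequency at least $1/(8r)$ there. By averaging, a fraction at least $1/(16r)$ of the conflicts would signal at least $R/(16r)$ of them. This contradicts Lemma 4, since $\varepsilon/\kappa\ge e^{-\ell}$. Thus every slot has fewer than $R$ candidates, and GROW$(K)$ calls GROW on a partial form with one more slot filled.

We may assume this for all of the at most $2^r$ partial forms. The form with all slots open is among the starting trees, and the form with none open has $H_K=T$. Hence List contains a hypothesis for which (2) fails. Its error is at most
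$$A=(3\kappa\Gamma+1)\eta+\varepsilon/5.$$
List has $\ell^{O(1)}$ members. By Theorem 2, the final selection returns a tree of error at most $4A\le16\kappa\Gamma\,\mathrm{opt}+\varepsilon$. All failure probabilities are negligible, and their sum is below $\delta$.

There are $\ell^{O(1)}$ calls of GROW. Each runs greedy matching on $S$ and counts factors of length at most $L$ in a trie. By (W2), the words to be examined for negative signals all occur in the control set. So a call takes time $|S|\,n\,\ell^{O(1)}$, which gives the stated bound. □

The theorem also covers an unknown grouping of letters into two or more categories, such as the hydropathy classes used in [Arikawa *et al.* 1992]. The image of a $\gamma$-mixing source under a grouping is again $\gamma$-mixing. Since $|\Sigma|\le1/\gamma$, all groupings can be tried.

## 5 Narrow Ranges of Length

Theorem 1 uses sequences much shorter than $n$. This section shows that their statistics can be computed from long sequences alone. Call a source *synchronizing* if emitting $u_0$ always leads to $z_0$. Every Markov chain of fixed order has this property.

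**Theorem 3** Fix $d,k,\gamma$ and $0<c\le1/2$. Let the source be $\gamma$-mixing and synchronizing, let the length be uniform on the integers in $[(1-c)n,n]$, and let $\mathrm{opt}=0$. Then a decision tree over regular patterns with error at most $\varepsilon$ can be found, with probability at least $1-\delta$, in time $n\,(\ell/\varepsilon)^{O(1)}$.

Here $\kappa=1$ in the definition of $\ell$, and constants may also depend on $c$. For a synchronizing source, the cuts are determined by the string and the fence.

Fix $\Delta\ge1$. Group the blocks of a string into *segments* of $\Delta$ blocks, and attach the remaining blocks to the tail. Let $\bar b$ be the mean length of a block. The strings with a cut and exactly $j$ segments have $\nu$-measure $\Delta\bar b$. Let $\mathcal D_j$ be $\nu$ restricted to them and normalized. Under $\mathcal D_j$, the head, the segments and the extended tail are independent, with laws that do not depend on $j$.

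**Lemma 5** Fix $x_0>0$, let $0<\tau<1/2$, and let $D$ be at least a sufficiently large constant times $\log(1/\tau)$. Suppose that $x_0p\le j\le p-D$. Draw $v_i$ from $\mathcal D_{p-i}$, and obtain $u_i$ by keeping $j$ of its segments, chosen uniformly. There are explicit numbers $a_0,\dots,a_D$, independent of $T$, with $\sum|a_i|\le3^p$, such that every function $\psi$ with values in $[0,1]$ satisfies
$$\Bigl|\mathbb E_{\mathcal D_j}[T\psi]-\sum_{i=0}^Da_i\,\mathbb E[T(v_i)\psi(u_i)]\Bigr|\le\tau .$$

*Proof.* Fix a string $v$ with $p$ segments. For a set $A$ of segments, let $f(A)$ be the value of $T$ after deleting them. Write
$$f(A)=\sum_{U\subseteq A}m(U),\qquad m(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f(V).$$

The *status* at a cut records two numbers for each pattern. One is the number of motifs matched greedily. The other is the distance from the end of the last of them, or from the start if there is none, capped at $|\varphi|$. The status and the rest of the string determine $T$.

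Compute $f(A)$ from left to right, asking whether a segment is deleted only if keeping it would change the status. At most $r$ such changes match a new motif. Any other change raises all distances to $|\varphi|$, and two changes of this kind cannot be consecutive. Hence each computation receives the answer "kept" at most $2r+1$ times.

There are thus $(i+2)^{O(r)}$ computations with at most $i$ answers "deleted". Expand the indicator of each computation as a polynomial in the indicators of deletion. It has at most $2^{2r+1}$ monomials, each of degree at least the number of answers "deleted". Therefore
$$\sum_{|U|=i}|m(U)|\le(i+2)^{O(r)}.$$

Let $A$ be uniform among the sets of size $p-j$. Then $\Pr(U\subseteq A)\le(1-x_0)^{|U|}$. Dropping the terms with $|U|>D$ changes $f(A)$ by at most
$$\sum_{i>D}(i+2)^{O(r)}(1-x_0)^i\le\tau$$
in expected absolute value. The remaining sum equals $\sum_i a_i\,\mathrm{avg}_{V\subseteq A,\,|V|=i}f(V)$, where
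$$a_i=\binom{p-j}{i}\sum_{h=0}^{D-i}(-1)^h\binom{p-j-i}{h}.$$
Counting the pairs $V\subseteq U\subseteq A$ gives $\sum|a_i|\le3^p$.

Finally draw $v$ from $\mathcal D_p$. For a random $V\subseteq A$ of size $i$, the strings obtained by deleting $V$ and by deleting $A$ have the joint law of $(v_i,u_i)$. Multiply by $\psi$ of the second string and take expectations. □

*Proof of Theorem 3.*

Let $K$ be a partial form with $\Pr(H_K\ne T)>\varepsilon/5$. If $n<W_0/Y$, no spacer is ever completed. Then every string of length at most $n'$ with $H_K\ne T$ is a true conflict, and Algorithm 1 works unchanged. So assume $n\ge W_0/Y$.

We change only the way in which GROW measures frequencies. The argument for Theorem 1 applies once we have a set $X$ of true conflicts with $\nu(X)\ge e^{-O(\ell)}$, together with its signal frequencies under $\nu$ to within $1/(8r)$.

Guess the fence and an integer $J^*$ with $(1-c/2)n\le\bar bJ^*\le(1-c/4)n$. A list of $\ell^{O(1)}$ guesses contains a correct one, and we pool the hypotheses from all guesses. Put $x_0=Z^{-s}/16$, and let $\tau$ be a small constant times $\varepsilon$. Take $D=O(\log(1/\tau))$ as in Lemma 5 with $D\ge1/x_0$. Put $p=\lceil8D/c\rceil$ and $\Delta=\lfloor J^*/(p+1)\rfloor$.

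Since $n\ge\Lambda^5/Y$, Hoeffding's inequality shows that a string with $J\le n$ blocks has length $\bar bJ\pm cn/10$, except with negligible probability. This has two consequences.

First, let $p-D\le j\le p$. All but a negligible part of $\mathcal D_j$ has length in $[(1-c)n,n]$. An example has $j$ segments with probability $\Omega(1/p)$, and then has law $\mathcal D_j$ up to negligible error. So labeled strings $v_i$ are available.

Second, all but a negligible part of the examples have between $J^*/4$ and $2J^*$ blocks. The rates in Lemma 3 lie between $Z^{-s}$ and $1/(4Y)$. Thinning at such a rate leaves between $x_0p$ and $p/2$ segments, except with negligible probability.

Let $X$ be the set of true conflicts whose number of segments is in this range. The set $E$ of Lemma 3 has $\nu(E)=\Omega(\varepsilon n)$. The first assertion of that lemma and (1) give $\nu(X)=\Omega(\varepsilon n)$. Hence $\sum_j\mathcal D_j(X)=\Omega(\varepsilon p)$.

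The indicator of $X$, or of the part of $X$ signalling a given word, has the form $T\psi_0+(1-T)\psi_1$, where $\psi_0$ and $\psi_1$ are computable from $K$. Since $u_i$ has law $\mathcal D_j$, Lemma 5 estimates all these expectations to within $O(\tau)$ from $2^{O(p)}\ell^4/\tau^2=(\ell/\varepsilon)^{O(1)}$ examples. Summing over $j$ and dividing gives the frequencies with the required accuracy. □

## 6 Hard Classes

A *$d$-junta* is a Boolean function of $N$ variables that depends on at most $d$ of them. Under the uniform distribution, juntas can be learned in time about $N^{0.6d}$ [Valiant 2015], and statistical query algorithms need $N^{\Omega(d)}$ [Blum *et al.* 1994]. An exponent independent of $d$ is not believed possible.

**Theorem 4** Let the letters be independent and uniform on $\{a,b\}$, and let the labels be correct. Suppose that one of the following classes is learnable in time $C(d)(n/\varepsilon)^{e}$, with $e$ independent of $d$, by any hypotheses that can be evaluated within this time.

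- (a) Trees of depth $d$ over patterns $x\alpha y$, when all strings have length $n$.
- (b) Trees of depth $d$ over patterns with any number of variables, when the length is uniform on $\{0,\dots,n\}$.
- (c) Trees with at most $(\log n)^d$ nodes over patterns $x\alpha y$, when the length is uniform on $\{0,\dots,n\}$.

Then $d$-juntas are learnable under the uniform distribution, to any fixed error, in time $C'(d)N^{e'}$ with $e'$ independent of $d$.

*Proof.* Let $N=2^g$ be large. We use the $N^4$ *code words* $aaab\,u\,b$ with $u\in\{ab,ba\}^{4g}$, of length $h=8g+5$. They have equal letter counts, and their occurrences cannot overlap. Thus a permutation of the code words, applied to all their occurrences, is a bijection on strings that preserves length and letter counts. Let $v(w)\in\{0,1\}^N$ record which of the first $N$ code words occur in $w$.

Consider a length $m$ for which $q=1-\exp(-m2^{-h})$ lies in $[0.4,\,1-g^{-2}]$. By Chernoff bounds on the positions modulo $h$, the number of occurrences of code words is $N^4m2^{-h}\pm N^{2.5}$, except with probability $\exp(-N^{\Omega(1)})$. Given their positions, their names are independent and uniform. By the bounded differences inequality, the number of distinct names is $qN^4\pm O(N^{2.5})$, with a failure probability of the same form.

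We discard the strings for which this estimate fails. Given its size, the set of names is uniform. Hence:

(∗) Each value of $v(w)$ has probability within a factor 2 of its probability under independent bits of mean $q$.

This remains true after conditioning on an event of probability $N^{-O(1)}$ that is invariant under the permutations.

In each case we define a gate $G(w)$ and a Boolean vector $\xi(w)$. For a junta $F$, the target is $G(w)\wedge F(\xi(w))$.

(a) Let $n$ be the even integer nearest to $2^h\ln2$, so that $q=1/2+O(2^{-h})$. Put $G=1$ and $\xi=v$. The target has depth $d$.

(b) Take the same $n$ and $\xi$. Let $G$ say that $w$ has at least $n/2$ letters $a$ and at least $n/2$ letters $b$. Two regular patterns test this. The gate forces length $n$ and has probability $\Omega(n^{-3/2})$. The target has depth $d+2$.

(c) Let $n=\lfloor2^h\ln g^2\rfloor$, and let $G$ say that the first $g^2$ bits of $v$ are 1. By (∗), $\Pr(G)=\Omega(1/\log g)$. By (∗) and monotonicity in the length, the lengths with $q<1/2$ contribute only $O(2^{-g^2})$ to this probability.

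Divide the other bits into groups of $g^5$, ignoring any remainder. Each group produces one bit of $\xi$ by the following coin procedure, of the kind studied in [Hoeffding and Simons 1970]. Read the bits in order in a decision tree. Whenever two unfinished nodes on one level have read equally many ones, make them leaves with outputs 0 and 1.

At most one unfinished node remains for each level and each number of ones. So the procedure has $O(g^{10})$ nodes and fails on at most one vector of each weight. Its two outputs are equally frequent among the vectors of each weight. By (∗), the probability that $G$ holds and some group fails is $N^{-\omega(1)}$. We give failures the class 0. The target has at most $(\log n)^{11d}$ nodes, and $\xi$ has $N^{1-o(1)}$ bits.

To simulate an example, draw $w$, and give it the label 0 if $G(w)=0$. Otherwise take a Boolean example $(\xi,F(\xi))$. In (a) and (b), take the first one with the same weight as $\xi(w)$, which needs $O(N)$ draws on average by (∗). Apply to $w$ a uniformly random permutation among those that turn $\xi(w)$ into $\xi$, and attach the label $F(\xi)$.

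In (a) and (b) we permute the first $N$ code words, and invariance shows that the law of $w$ is unchanged. In (c) we permute within each group, by rejection sampling. The result is uniform among the strings in the orbit of $w$ on which no group fails. In all cases the simulation is within total variation $N^{-\omega(1)}$ of a correct example.

Run the learner with $\varepsilon=n^{-2}$. To predict $F(\xi)$, draw a string with $G=1$, of matching weight in (a) and (b). Permute it as above and evaluate the hypothesis. By (∗), this takes polynomial time on average over a uniform $\xi$, and the error is $O(\varepsilon/\Pr(G))+o(1)=o(1)$. Cutting off unusually long runs gives the stated time bound. □

In case (a) we have $\Pr(G)=1$, so the reduction needs only a constant $\varepsilon$. At fixed accuracy, lengths in $[(1-c)n,n]$ thus allow almost linear time for every $c>0$, whereas $c=0$ is as hard as learning juntas.

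## 7 Conclusion

We have shown that variation in length removes both the depth and the number of variables from the exponent of $n$ in learning decision trees over regular patterns. The algorithm treats the presence and the absence of a word as evidence of the same kind, which agrees with the emphasis on negative motifs in [Arikawa *et al.* 1992].

The result is asymptotic. The constant $\Gamma$ is doubly exponential in $d$, the power of the logarithm in the running time grows with $d$ and $k$, and we have made no experiments. The hypothesis may be deeper than the target and may use more variables.

Three questions remain open. Can a tree with the original $d$ and $k$ be found equally fast? Does a greedy method of the ID3 type have a similar guarantee? Can the exponent of $1/\varepsilon$ in Theorem 3 be made independent of $d$ and $k$?
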